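# Exact Diffusion over Directed Networks: Weights with Polynomial Convergence Time on Every Strongly Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact diffusion is guaranteed to converge under locally balanced combination policies, which require two-way links. With one-way links it can diverge for every step-size. We show that this failure can always be removed by the choice of weights, at polynomial cost. Every fixed, strongly connected directed network of $N$ agents carries a left-stochastic policy with real eigenvalues, well-conditioned eigenvectors in the Perron-weighted norm, and spectral gap and Perron entries at least $N^{-C}$. Under this policy, unmodified exact diffusion reaches relative accuracy $\epsilon$ in $O(\kappa N^{C}\log(N/\epsilon))$ iterations for smooth convex costs with a strongly convex sum, where $\kappa$ is the condition number. The policy is designed centrally from the graph alone, and the absolute constant $C$ is very large. A polynomial loss in the policy is unavoidable: on the directed ring, convergence on quadratic costs for all small step-sizes forces a Perron entry of size $O(N^{-2})$, and this order is attained.

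## I. Introduction and Motivation

Consider $N\ge2$ agents that communicate over a fixed directed graph and seek

$$w^o=\arg\min_{w\in\mathbb R^M}\ \mathcal J^o(w)=\sum_{k=1}^N J_k(w),\tag{1}$$

where $J_k$ is known only to agent $k$. The exact diffusion strategy of Yuan, Ying, Zhao and Sayed [1], [2] solves (1) at a linear rate while sending one vector per iteration. The related methods EXTRA [3] and NIDS [4] were developed for symmetric weights. Exact diffusion allows any primitive left-stochastic matrix $A=[a_{\ell k}]$ whose Perron vector $p$ satisfies the local balance condition $a_{\ell k}p_k=a_{k\ell}p_\ell$.

Local balance excludes one-way links. Section V of [1] gives one unbalanced policy that diverges for all step-sizes and another that converges, and Remark 3 of [1] concludes that the strategy is suited to undirected graphs. It is also argued there that the step-size intervals of the push-sum versions of EXTRA [5], [6] can be empty.

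The usual response is to change the recursion. Gradient tracking [7], [8] handles directed graphs by communicating a second vector. The one-vector methods of [9], [10] handle weight-balanced directed graphs when every local cost is strongly convex and the coefficients are tuned to the costs. We keep the recursion of [1] and ask on which graphs its guarantee can be recovered by choosing the weights, and at what price.

The obstacle is spectral. For small step-sizes, the eigenvalues of $A$ near one must be almost real (Section V), as in second-order consensus [11]. Real Laplacian spectra have been studied for particular classes of digraphs [12], [13]. For general graphs, the closest published tool we know is the Fisher–Fuller theorem [14]: a real matrix with positive leading principal minors has a positive diagonal scaling with real, positive, simple eigenvalues. Its proof introduces a new, much smaller scale for each row, and gives no polynomial bound.

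### A. Contributions

We construct, on every strongly connected digraph, a policy with real spectrum and polynomial parameters (Theorem 1). Exact diffusion then has polynomial iteration complexity (Theorem 2). We also prove a sharp lower bound on the directed ring (Theorem 3). The first two results are existence results, and we do not claim a speed advantage over gradient tracking.

The construction has two parts. First, we design link weights for which the factors of Gaussian elimination are sparse in a weighted sense. This part uses butterfly contractions [15] and the relation between essential edges and dominators [16]. Elimination on Eulerian Laplacians appears, for a different purpose, in [17]. Second, we adjust one number per agent until the spectrum is exactly real. Prescribing the spectrum and correcting the diagonal is an idea of Craig [18] and Pöschel [19], and the use of fractional powers is inspired by [20]. We control small denominators by repeatedly applying a coloring argument of Lovász [21], so that the admissible size of the perturbation does not depend on $N$.

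Section II states the main results. Sections III and IV give the two parts of the construction, and Section V proves the lower bound.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $|E|$ and $\preceq$ are understood entrywise. The letters $c,C$ denote positive absolute constants that may change between statements. For a square matrix, let

$$\langle E\rangle\triangleq\max\Big\{\max_k\sum_\ell|E_{k\ell}|^{1/4},\ \max_\ell\sum_k|E_{k\ell}|^{1/4}\Big\}.$$

This quantity is subadditive, submultiplicative and monotone in $|E|$. Moreover, $\langle tE\rangle=|t|^{1/4}\langle E\rangle$ and $\|E\|\le\langle E\rangle^4$.

## II. Exact Diffusion and Combination Policies

### A. The Recursion

**Assumption 1.** Each $J_k$ is convex with a $\delta$-Lipschitz gradient, and $\mathcal J^o/N$ is $\nu$-strongly convex. We write $\kappa=\delta/\nu$.

A *policy* is a primitive nonnegative matrix $A$ with $A^{\mathsf T}\mathbf 1=\mathbf 1$ such that, for $\ell\ne k$, $a_{\ell k}>0$ only if $k$ receives from $\ell$. Links may be left unused. Let $Ap=p$, $\mathbf 1^{\mathsf T}p=1$, $P=\mathrm{diag}(p)$ and $\bar A=(I+A)/2$. Starting from $\psi_{k,-1}=w_{k,-1}$, exact diffusion [1, Algorithm 1] runs

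$$\begin{aligned}\psi_{k,i}&=w_{k,i-1}-(\mu_o/p_k)\nabla J_k(w_{k,i-1}),\\ w_{k,i}&=\sum_\ell\bar a_{\ell k}\,(\psi_{\ell,i}+w_{\ell,i-1}-\psi_{\ell,i-1}).\end{aligned}\tag{2}$$

Let $R=I-\bar A^{\mathsf T}$ and $\mathcal M=\mu_oP^{-1}$, acting blockwise. Stack the errors $w_{k,i}-w^o$ in $e_i$, and the differences $\nabla J_k(w_{k,i})-\nabla J_k(w^o)$ in $g_i$. Then (2) is equivalent to

$$e_i=\bar A^{\mathsf T}(e_{i-1}-\mathcal Mg_{i-1})-y_{i-1},\qquad y_i=y_{i-1}+Re_i,\tag{3}$$

with $y_{-1}=\bar A^{\mathsf T}\mathcal M\,\mathrm{col}\{\nabla J_k(w^o)\}$. This follows by checking $i=0$ and subtracting consecutive iterations. Note that $\sum_kp_ky_{k,i}=0$ for all $i$.

### B. Spectrally Balanced Policies

Local balance says that $P^{1/2}A^{\mathsf T}P^{-1/2}$ is symmetric. We relax this as follows.

**Definition 1 (Spectral balance).** A policy is $(\gamma,\chi)$-*spectrally balanced*, with $\gamma>0$, if

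$$P^{1/2}A^{\mathsf T}P^{-1/2}=S\,\mathrm{diag}\{1,\lambda_2,\dots,\lambda_N\}\,S^{-1},$$

where $0\le\lambda_j\le1-\gamma$ and $S$ is real with $\|S\|\|S^{-1}\|\le\chi$.

**Lemma 1 (Convergence).** *Let Assumption 1 hold, let $A$ be $(\gamma,\chi)$-spectrally balanced, and let $0<\mu_o\le\gamma p_{\min}/(24\chi^2\delta)$. Then*

$$\|e_i\|^2\le\frac{2\chi^2\mathcal E}{p_{\min}}\Big(1-\frac{\mu_oN\nu}2\Big)^{i+1},\qquad \mathcal E\triangleq\|e_{-1}\|^2+\frac1{\delta^{2}}\sum_k\|\nabla J_k(w^o)\|^2.$$

*Proof.* See the Appendix. ∎

**Theorem 1 (Policies on directed graphs).** *There is an absolute constant $C$ such that every strongly connected network of $N\ge2$ agents has an $(N^{-C},2)$-spectrally balanced policy with $p_{\min}\ge N^{-C}$.*

The proof occupies Sections III and IV. Together with Lemma 1, it gives the following.

**Theorem 2 (Polynomial convergence).** *There is an absolute constant $C$ with the following property. Every strongly connected network has a policy, depending only on the graph, such that under Assumption 1, for all $0<\mu_o\le N^{-C}/\delta$ and all initial iterates,*

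$$\|e_i\|^2\le N^C\mathcal E\,(1-\mu_oN\nu/2)^{i+1}.$$

*At the largest such step-size, $\|e_i\|^2\le\epsilon\,\mathcal E$ after $O(\kappa N^C\log(N/\epsilon))$ iterations, for $0<\epsilon<1$.*

## III. Reduction of a Directed Network

We draw an edge $k\to\ell$ when $k$ receives from $\ell$. Degree, adjacency and distance ignore the directions of edges.

### A. Useful Properties of Minimal Graphs

A strongly connected multigraph is *minimal* if removing any edge destroys strong connectivity. A minimal graph on $n\ge2$ vertices has no loops or parallel edges. It is the union of an in-tree and an out-tree, so it has at most $2n-2$ edges. We call a vertex $v$ *reducible* if it is of one of three types:

- **(a)** $v$ has exactly one outgoing edge;
- **(b)** $v$ has exactly one incoming edge;
- **(c)** the edges at $v$ form exactly two 2-cycles, $u\rightleftarrows v\rightleftarrows u'$.

**Lemma 2 (Reducible vertices).** *A minimal graph on $n\ge2$ vertices has at least $n/52$ reducible vertices. Moreover, the edges of any 2-cycle are the only edges across some bipartition of the vertices.*

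*Proof.* Fix a root $r$. In the dominator tree $T^+$, the ancestors of $v$ are the vertices that lie on every path from $r$ to $v$. Define $T^-$ in the same way using paths from $v$ to $r$.

By minimality, every edge $u\to v$ is of at least one of two kinds. It is *forward* if every path from $r$ to $v$ uses it, in which case $v$ is a child of $u$ in $T^+$. It is *backward* if every path from $u$ to $r$ uses it, in which case $u$ is a child of $v$ in $T^-$. A vertex has at most one backward outgoing edge and at most one forward incoming edge. Hence leaves of $T^+$ have type (a), and leaves of $T^-$ have type (b).

Let $n_1$ count the vertices of type (a) or (b). Call $v\ne r$ *plain* if it has neither type and has exactly one child in each tree. A tree has fewer branching vertices than leaves, so at most $3n_1$ vertices are not plain.

A plain vertex $v$ has exactly two outgoing edges: a forward edge to its $T^+$-child $v^+$, and a backward edge to its $T^-$-parent. Symmetrically, it has exactly two incoming edges, one of which is a forward edge from its $T^+$-parent. Furthermore,

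$$v^+\text{ is a proper descendant of }v\text{ in }T^-.\tag{4}$$

Otherwise $v$ could reach $r$ through $v^+$ without using its backward edge.

Suppose that $v$, its $T^+$-parent $a$, and its $T^-$-parent $b$ are all plain. We claim that $a=b$. If not, then $b^+\ne v$. By (4), in $T^-$ the vertex $b^+$ descends from $v$, and $v=a^+$ descends from $a$. A simple path from $b^+$ to $r$ therefore reaches $v$ before $a$. Also, $v$ is not a $T^+$-ancestor of $b$, for then the edge $v\to b$ would force $b=v^+$. So some path from $r$ to $b$ avoids $v$. Continuing it through $b^+$ reaches $v$ without the forward edge $a\to v$, a contradiction.

If all vertices within distance two of $v$ are plain, the claim applied to $v$ and $v^+$ shows that $v$ has type (c). Let $n'\le3n_1$ count the vertices that are not plain. Plain vertices have degree four and the total degree is below $4n$, so these $n'$ vertices have total degree at most $4n'$. At most $n'+4n'+12n'\le51n_1$ vertices lie within distance two of them. The number of reducible vertices is thus at least $\max\{n_1,n-51n_1\}\ge n/52$.

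For the last statement, remove both edges of the 2-cycle. By minimality, neither end reaches the other. Every vertex is still reached from an end and still reaches an end, necessarily the same one. The strong components of the two ends form the bipartition. ∎

### B. The Reduction Procedure

Let $\eta=10^{-8}$. Fix absolute constants $\alpha$ and then $\beta$ so large that

$$\alpha-1\ge5\cdot10^8/\eta,\qquad \theta^\beta\le1/2000,\qquad\text{where }\theta\triangleq\eta^{1/\alpha}\in(\tfrac12,1).$$

Put $\omega_m=m^{-\alpha}$ and $\phi_m=\omega_m^8$.

Algorithm 1 shrinks the graph to one vertex. Each current vertex represents a *cluster* of agents. The *time* of a step is the number $m$ of edges just before it, so time decreases as the procedure runs. The symmetric array $z$ will bound the interactions not represented by current edges. The *load* $\rho(k)$ delays the elimination of recently affected vertices.

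---

**Algorithm 1** (Reduction of the network)

**Setting:** $G$ is a minimal strongly connected spanning subgraph. Clusters are singletons, $z=0$ and $\rho=0$.

**Repeat** while $G$ has $m\ge1$ edges:

*Deletion.* If some edge, possibly a loop, can be removed without destroying strong connectivity, delete it. If its ends are $k$ and $\ell$, add $\omega_m$ to $\rho(k)$ and to $\rho(\ell)$, and also to $z(k,\ell)$ when $k\neq\ell$.

*Elimination.* Otherwise, choose a reducible vertex $v$ of degree below $1000$ with $\rho(v)\le\eta\omega_m$, and fix one of its types. For every other vertex $k$, set

$$q_{vk}=\mathbb 1\{k\text{ is adjacent to }v\}+4z(v,k)/\omega_m .$$

Add $\omega_mq_{vk}q_{v\ell}$ to $z(k,\ell)$ for $k\ne\ell$, and add $1000\,\omega_mq_{vk}$ to $\rho(k)$. Merge $v$ and its cluster into a neighbor by *contracting* the outgoing edge in type (a), the incoming edge in type (b), or both edges of one 2-cycle in type (c). The other edges at $v$ are *moved* to that neighbor and keep their identities.

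---

We write $m(e)$ and $m(v)$ for the times at which an edge $e$ and a vertex $v$ disappear.

**Lemma 3 (Loads).** *Algorithm 1 runs to completion. At all times, each of the following sums is at most $\rho(k)$:*

$$\sum_\ell z(k,\ell),\qquad\sum_{\substack{e\text{ already deleted, with an}\\ \text{end in the cluster of }k}}\omega_{m(e)},\qquad\sum_{v\text{ already eliminated}}\omega_{m(v)}q_{vk}.\tag{5}$$

*Also, $\sum_kq_{vk}\le1000$. If an edge is moved at time $m$, any later step that moves or contracts it has time at most $\theta m$.*

*Proof.* We use induction on the steps. The first bound in (5) gives $\sum_kq_{vk}\le999+4\eta\le1000$. Hence no sum in (5) grows by more than $\rho(k)$ does. For the second sum, note that a merger transfers at most $\rho(v)\le\omega_m$, and transfers it to a neighbor.

A step at time $j$ adds at most $10^6\omega_j$ to the total load. When an elimination is due, $G$ is minimal, so $m\le2n$, where $n$ is the current number of vertices. The total load is then at most

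$$10^6\sum_{j>m}j^{-\alpha}\le\frac{10^6\,m\,\omega_m}{\alpha-1}\le\frac n{250}\,\eta\omega_m .$$

Thus at most $n/250$ vertices violate the load condition. At most $n/250$ vertices violate the degree condition. By Lemma 2, an eligible vertex exists.

After a move at time $m$, both ends of the edge are former neighbors of $v$, so both have load at least $\omega_m$. Neither can be eliminated at time $m'$ unless $\omega_m\le\eta\omega_{m'}$, that is, $m'\le\theta m$. ∎

### C. Link Weights

We now assign a flow $f(e)$ to each edge of the initial graph. Every deleted edge receives $f(e)=\phi_{m(e)}$.

The contracted edges are treated in the reverse order of the eliminations. When $v$ is eliminated at time $m$, we choose their flows so that the total flows into and out of the cluster of $v$ agree. Every other edge crossing the boundary of this cluster was either deleted earlier or is moved in this step, so its flow is already defined. In type (c) there are two contracted edges, and we set the smaller of their flows to $m^\beta/2$.

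**Lemma 4 (Flows).** *Inflow equals outflow at every agent, and*

$$\phi_{m(e)}/2\le f(e)\le m(e)^\beta\quad\text{for every edge }e.\tag{6}$$

*An edge moved at time $m$ satisfies $\phi_m\le f(e)\le(\theta m)^\beta$.*

*Proof.* The cluster of $v$ at its elimination consists of $v$ and the clusters merged into it earlier. All these clusters have zero net flow, so $v$ does too. The last vertex is then balanced as well.

Bound (6) is clear for deleted edges. Consider an elimination at time $m\ge2$, and assume (6) for the edges removed later. A moved edge is either deleted later, and has flow in $[\phi_m,1]$, or is contracted at a time $m'\le\theta m$, where $\phi_{m'}\ge2\phi_m$. This proves the last statement.

By (5), the previously deleted edges that touch the cluster carry a total flow of at most $\rho(v)^8\le\eta\phi_m$. The imbalance to be corrected is therefore at most $1000(\theta m)^\beta\le m^\beta/2$. This gives the upper bound in (6), and the lower bound in type (c). In type (a), all moved edges enter $v$ and there is at least one. The contracted edge thus carries at least $(1-\eta)\phi_m$. Type (b) is symmetric. ∎

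Let $L$ be the Laplacian of $f$: it has $L_{k\ell}=-f(k\to\ell)$ on edges, zeros elsewhere off the diagonal, and zero row sums. By Lemma 4, its column sums vanish too.

**Lemma 5 (Factorization).** *There is a factorization*

$$B^{-1}LB^{-1}=U^{-1}XV^{-1},\qquad\langle U-I\rangle,\ \langle V-I\rangle\le10^{-4},\tag{7}$$

*where $B$ is diagonal with entries in $[(2N)^{-8\alpha},1]$, and $X$ is diagonal with one zero entry and all other diagonal entries at least $1/4$.*

*Proof.* Perform Gaussian elimination on $L$ in the order of Algorithm 1. Each Schur complement has zero row and column sums, and off-diagonal entries $-F(k,\ell)\le0$. Eliminating $v$ uses the pivot

$$F_v=\sum_kF(v,k)=\sum_kF(k,v)$$

and adds $F(k,v)F(v,\ell)/F_v$ to $F(k,\ell)$.

*Step 1: Splitting the entries.* We maintain

$$F(k,\ell)=\sum_{\text{current edges }e:\,k\to\ell}\hat f(e)+h(k,\ell),$$

starting from $\hat f=f$ and $h=0$. A deletion transfers $\hat f(e)$ to $h$, or discards it if $e$ is a loop.

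In an elimination, each moved edge $e$ forms a two-edge path through $v$ with exactly one contracted edge $e'$. We replace $\hat f(e)$ by $\hat f(e)\hat f(e')/F_v$. In all three types, this accounts for every product of two current edges with $k\ne\ell$. The remaining terms are added to $h$.

We prove by induction on the steps that

$$f(e)/2\le\hat f(e)\le f(e),\qquad h(k,\ell)^{1/8}\le z(k,\ell).\tag{8}$$

Deletions preserve (8). At an elimination at time $m$, the contracted edge gives $F_v\ge\phi_m/4$, and $F_v\ge m^\beta/4$ in type (c). By (5) and (8), both $\sum_kh(v,k)$ and $\sum_kh(k,v)$ are at most $\eta\phi_m$. The multipliers

$$Q_{vk}=F(v,k)/F_v,\qquad Q'_{vk}=F(k,v)/F_v$$

satisfy

$$Q_{vk}^{1/8}\le q_{vk},\qquad (Q'_{vk})^{1/8}\le q_{vk}.\tag{9}$$

Let $a_k$ be the indicator that $k$ is adjacent to $v$. The increment of $h(k,\ell)$ is at most $h(k,v)Q_{v\ell}+a_kh(v,\ell)$. Its eighth root is at most

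$$z(k,v)q_{v\ell}+a_kz(v,\ell)\le\omega_mq_{vk}q_{v\ell}.$$

This preserves the second bound in (8).

*Step 2: Losses on moved edges.* The value $\hat f(e)$ never increases. Since $\hat f(e)\le F_v$, a move of type (a) or (b) reduces it by at most $\eta\phi_m$. A move of type (c) reduces it by at most

$$\eta\phi_m+4f(e)f(\bar e)/m^\beta,$$

where $\bar e$ is the other edge of the moved 2-cycle.

The partner $\bar e$ is the same in all type (c) moves of $e$. Indeed, by Lemma 2, the two edges are the only ones across a bipartition, so neither can be deleted before one is contracted. At that point the other is contracted too, or becomes a loop and is deleted before the next elimination.

By Lemma 3, the times of successive moves of $e$ have ratio at most $\theta$. The terms $\eta\phi_m$ therefore sum to at most $2\eta\phi_{m(e)}\le4\eta f(e)$. By the last statement of Lemma 4, applied to $\bar e$ at the last type (c) move, the other terms sum to at most $8\theta^\beta f(e)$. The total loss is below $f(e)/2$, which completes the induction.

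*Step 3: Rescaling.* Set $Q_{vk}=Q'_{vk}=q_{vk}=0$ unless $k$ outlasts $v$. The elimination gives

$$L=(I-Q')^{\mathsf T}\,\mathrm{diag}\{F_v\}\,(I-Q),$$

where the pivot of the last vertex is zero. Let $B=\mathrm{diag}\{b_v\}$, with $b_v=\phi_{m(v)}$ for eliminated vertices and $b_v=1$ for the last one.

Consider the array $q_{vk}(b_v/b_k)^{1/8}$. Its row sums are at most $1000$. Its column sums are at most $\eta$. For an eliminated vertex this follows from (5) and the load condition, and for the last vertex from $1000\sum_{m\ge2}m^{-\alpha}\le\eta$. In particular, each entry is at most $\eta$. Squaring the entries and using (9), we get

$$\langle BQB^{-1}\rangle,\ \langle BQ'B^{-1}\rangle\le1000\eta=10^{-5}.$$

Take $V=(I-BQB^{-1})^{-1}$, $U^{\mathsf T}=(I-BQ'B^{-1})^{-1}$ and $X=\mathrm{diag}\{F_v/b_v^2\}$. The Neumann series gives (7). For eliminated vertices, $F_v/b_v^2\ge1/(4b_v)\ge1/4$. ∎

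## IV. Development of the Combination Policy

The entries of $X$ may be equal or very close, so (7) does not by itself give a real spectrum. The next lemma shows that a bounded diagonal scaling does.

**Lemma 6 (Real spectrum by bounded scaling).** *Let $X=\mathrm{diag}\{x_k\}$ with $x_k\ge0$ and at most one $x_k$ equal to zero. Let $U,V$ be real with $\langle U-I\rangle,\langle V-I\rangle\le\varepsilon\triangleq10^{-4}$. Then there are diagonal matrices $D,T$ with entries in $[1/2,4]$, and a real $Y$ with $\langle Y-I\rangle\le1/50$, such that*

$$D^{-1}U^{-1}XV^{-1}=Y\,(T^{-1}X)\,Y^{-1}.\tag{10}$$

*Proof.* We first build entrywise bounds for an iteration, independently of $T$. We use these bounds to choose $T$, and only then run the iteration. For $i\ge0$, let

$$\varepsilon_i=3\varepsilon\,16^{-i},\qquad\sigma_i=2^{-12i-13}.$$

*Step 1: Bounds and colorings.* Set

$$\bar U_0=I+|U-I|,\qquad\bar V_0=I+|V-I|,\qquad\bar E_0=3(\bar U_0\bar V_0-I).$$

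Then $\langle\bar E_0\rangle\le\varepsilon_0$. Suppose that $\langle\bar E_j\rangle\le\varepsilon_j$ for $j\le i$.

Give each pair $k\ne\ell$ the weight $(\bar E_i)_{k\ell}^{1/4}+(\bar E_i)_{\ell k}^{1/4}$. Choose colors $c_i(k)\in\{0,\dots,2^{11}-1\}$ that minimize the total weight of equally colored pairs. Recoloring one index cannot lower this total. Hence at most a fraction $2^{-11}$ of the weight at each index goes to its own color.

At stage $i$, write $E^{=}$ and $E^{\ne}$ for the off-diagonal parts of a matrix $E$ on equally and unequally colored pairs. We have shown that $\langle\bar E_i^{=}\rangle\le2^{-10}\varepsilon_i$. Define

$$\begin{aligned}
\bar K_i&=2\bar E_i/\sigma_i,&\bar Z_i&=(I-\bar K_i)^{-1},\\
\bar H_i&=\bar E_i^{=}+\varepsilon_i^4(\bar U_i\bar V_i-I),\qquad&\bar E_{i+1}&=\bar Z_i(\bar H_i\bar Z_i+\bar E_i\bar K_i),\\
\bar U_{i+1}&=\bar Z_i\bar U_i,&\bar V_{i+1}&=\bar V_i\bar Z_i.
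\end{aligned}$$

Since $(2/\sigma_i)^{1/4}\le12\cdot8^i$, we have $\langle\bar K_i\rangle\le36\varepsilon2^{-i}$. Thus $\bar Z_i$ is given by a convergent nonnegative series, $\langle\bar Z_i\rangle\le1.01$, and

$$\langle\bar U_i\bar V_i-I\rangle\le(1+\varepsilon)^2\prod_{j\ge0}(1-36\varepsilon2^{-j})^{-2}-1\le200\varepsilon.\tag{11}$$

It follows that

$$\langle\bar E_{i+1}\rangle\le1.03\,(2^{-10}+236\varepsilon)\,\varepsilon_i\le\varepsilon_{i+1},$$

so the construction continues for all $i$.

*Step 2: Choice of the spectrum.* Let

$$\tau_k=\sum_{i\ge0}2c_i(k)\sigma_i\in[0,1/2].$$

The terms after index $i$ sum to at most $\sigma_i$. If $c_i(k)\ne c_i(\ell)$, then looking at the first differing color gives $|\tau_k-\tau_\ell|\ge\sigma_i$.

Choose $t_k\in[1,3)$ with $\ln(x_k/t_k)\equiv\tau_k\pmod 1$, or $t_k=1$ if $x_k=0$. Let $T=\mathrm{diag}\{t_k\}$. Then

$$c_i(k)\ne c_i(\ell)\quad\Longrightarrow\quad\Big|\frac{x_k}{t_k}-\frac{x_\ell}{t_\ell}\Big|\ge\frac{\sigma_i}2\max\Big\{\frac{x_k}{t_k},\frac{x_\ell}{t_\ell}\Big\}>0.\tag{12}$$

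*Step 3: The iteration.* Start from $U_0=U$, $V_0=V$ and $D_0=T$, and let $E_i=U_iD_iV_i-T$. We maintain

$$|E_i|\preceq\bar E_i,\qquad|U_i-I|\preceq\bar U_i-I,\qquad|V_i-I|\preceq\bar V_i-I.\tag{13}$$

These bounds hold for $i=0$.

Let $\Delta_i$ be the diagonal part of $E_i$, so that $\|\Delta_i\|\le\varepsilon_i^4$. With $D_{i+1}=D_i-\Delta_i$,

$$U_iD_{i+1}V_i=T+E_i^{\ne}+H_i,\qquad H_i=E_i^{=}+\Delta_i-U_i\Delta_iV_i,$$

and $|H_i|\preceq\bar H_i$. On unequally colored pairs, define

$$(K_i)_{k\ell}=\frac{x_\ell\,(E_i)_{k\ell}}{x_kt_\ell-x_\ell t_k},\qquad(K'_i)_{k\ell}=\frac{x_k\,(E_i)_{k\ell}}{x_kt_\ell-x_\ell t_k},$$

and set the other entries to zero. By (12), $|K_i|,|K'_i|\preceq\bar K_i$. Direct substitution gives

$$XK_i=K'_iX,\qquad TK_i+E_i^{\ne}=K'_iT.\tag{14}$$

Set $U_{i+1}=(I+K'_i)^{-1}U_i$ and $V_{i+1}=V_i(I+K_i)$. The second identity in (14) yields

$$E_{i+1}=(I+K'_i)^{-1}\big(H_i(I+K_i)+E_i^{\ne}K_i\big),$$

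so (13) holds for $i+1$. The first identity shows that $U_i^{-1}XV_i^{-1}$ does not depend on $i$.

All corrections are summable. Hence $U_i$, $V_i$ and $D_i$ converge to limits $U_\infty$, $Y$ and $D$, with $\|D-T\|\le\sum_i\varepsilon_i^4\le1/2$. By (11), $\langle U_\infty-I\rangle$ and $\langle Y-I\rangle$ are at most $1/50$. Finally,

$$U_\infty DY=T,\qquad U^{-1}XV^{-1}=U_\infty^{-1}XY^{-1},$$

and these two relations give (10). ∎

*Proof of Theorem 1.* Apply Lemma 6 to (7), and set

$$R_0=(B^2D)^{-1}L,\qquad s=2\max_k(R_0)_{kk},\qquad A^{\mathsf T}=I-R_0/s.\tag{15}$$

The matrix $A$ is left-stochastic and has a positive diagonal. Its off-diagonal support is a strongly connected spanning subgraph of the network, so it is a policy. Since $\mathbf 1^{\mathsf T}L=0$, the matrix $P$ is a multiple of $B^2D$. Therefore

$$p_{\min}\ge(2N)^{-16\alpha}/(8N).$$

By (7) and (10),

$$P^{1/2}R_0P^{-1/2}=S\,(T^{-1}X)\,S^{-1},\qquad S=D^{1/2}YD^{-1/2}.$$

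Here $\|S-I\|\le\sqrt8\cdot50^{-4}$, so $\|S\|\|S^{-1}\|\le2$.

Apart from one zero, the eigenvalues of $R_0$ are real and at least $1/16$. They are at most $s$ by Gershgorin's theorem. By (6), $s\le4(2N)^{1+\beta+16\alpha}$. Hence $A$ is $(1/(16s),2)$-spectrally balanced, with the required bounds. ∎

**Remark 1 (Scope).** The policy (15) uses at most $2N-2$ links. Its design requires the whole graph but no information about the costs. Afterwards, agent $k$ needs only its incoming weights and its step-size $\mu_o/p_k$, as in [1]. In particular, the divergence in Example 1 of [1] can be removed without adding any link.

## V. Significance of Nonuniform Perron Entries

The construction relies on the freedom, provided by [1], to use unequal Perron entries. This freedom is necessary. Consider the directed ring, in which agent $k$ receives only from agent $k-1$, with indices modulo $N$.

**Theorem 3 (Lower bound on the ring).** *Let $A$ be a policy on the directed ring, and let $\gamma$ be the smallest modulus of a nonzero eigenvalue of $I-A$. Suppose that, for all sufficiently small $\mu_o$, recursion (2) converges to $w^o$ from every starting point for all scalar costs $J_k(w)=(w-c_k)^2/2$. Then*

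$$p_{\min}\le CN^{-2}\exp(-cN\sqrt\gamma).\tag{16}$$

Thus no doubly-stochastic policy has this convergence property on a large ring. Moreover, a polynomial lower bound on $p_{\min}$ forces $\gamma=O(N^{-2}\log^2N)$.

*Proof.* Write $d_k=a_{k-1,k}/2$, and let

$$\Sigma=\sum_k1/d_k,\qquad\Pi(x)=\prod_k(1-x/d_k).$$

Then $p_k=1/(\Sigma d_k)$, and the eigenvalues of $R$ are the roots of $\Pi(x)=1$.

*Step 1: Location of the spectrum.* For these costs, (3) is linear. Since $A$ is primitive, $\bar A$ is invertible. The initial errors therefore fill the invariant subspace $p^{\mathsf T}y=0$. By (3), $e_i\to0$ implies $y_i\to0$, so the iteration is stable on this subspace. Letting $\mu_o\to0$ shows that, for each eigenvalue $r$ of $R$, the roots of

$$(\zeta-1)^2+r(2\zeta-1)$$

lie in the closed unit disc. Equivalently, $r$ is not a value of

$$x(\zeta)\triangleq-(\zeta-1)^2/(2\zeta-1),\qquad|\zeta|>1.$$

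With $u=\zeta/(\zeta-1)$ we have $1/x=1-u^2$, and $|\zeta|>1$ means $\operatorname{Re}u>1/2$. For $r\ne0$, the condition therefore reads

$$a\ge b^2+3/4,\qquad\text{where }1/r=a+\mathrm ib.\tag{17}$$

In particular, $|\arg r|\le\pi/6$.

We may assume that $d_{\max}\ge1/4$. Otherwise, multiply $R$ by $t=1/(4d_{\max})$, which preserves $p$ and increases $\gamma$. Gershgorin's theorem gives $a/t\ge2$. Together with (17), this implies $a/t\ge b^2/t^2+3/4$, so (17) is preserved. Only (17) is used below. We now have $p_{\min}\le4/\Sigma$.

*Step 2: Growth of $\Pi$.* The numbers $d_k$ also satisfy (17). Hence $\Phi(\xi)=1/\Pi(x(1/\xi))$ is holomorphic in the unit disc, omits the value $1$, and vanishes only at $0$, to order $N$.

We use the classical subordination argument [22, Ch. VI]. The elliptic modular function, as a function $\Lambda$ of the nome, is a covering map from the punctured unit disc onto $\mathbb C\setminus\{0,1\}$, and extends with a simple zero at $0$. The local lift $\Lambda^{-1}\circ\Phi$ near $0$ extends to the whole disc, because small loops generate the fundamental group of the punctured disc. By Schwarz's lemma, its modulus is at most $|\xi|^N$. Consequently, for an absolute constant $C_0$,

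$$|\Pi(x(\zeta))|\ge|\zeta|^N/C_0\quad\text{whenever }|\zeta|^N\ge2.$$

Take $x=s e^{\mathrm i\pi/4}$ with $s>0$. This equals $x(\zeta)$ for $1/\zeta=1+\mathrm i\sqrt{x/(1-x)}$. Since $\sin(\pi/8)>1/4$, we have $|\zeta|\ge e^{\sqrt s/4}$ for $s$ below an absolute constant $s_0$. For a suitable absolute constant $C_1$, it follows that

$$|\Pi(x)|\ge e^{N\sqrt s/4}/C_0\ge2,\qquad C_1/N^2\le s\le s_0.\tag{18}$$

We may assume that this interval is nonempty, since (16) is trivial for bounded $N$.

*Step 3: Comparison.* We have $|\Pi(x)|\le e^{\Sigma s}$. Taking $s=C_1/N^2$ in (18) gives $\Sigma\ge cN^2$. This proves (16) when $\gamma\le4C_1/N^2$.

Otherwise, take $s=\min\{s_0,\gamma/4\}$, which is at least $c\gamma$. Every nonzero eigenvalue $r$ of $R$ satisfies $|x/r|\le1/2$ and $|\arg(x/r)|\le5\pi/12$. Hence $|1-x/r|\le1$, and

$$|\Pi(x)-1|=\Sigma s\prod_{r\ne0}|1-x/r|\le\Sigma s.$$

With (18), this yields

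$$\Sigma\ge\frac{e^{N\sqrt s/4}}{2C_0s}\ge cN^2e^{N\sqrt s/8}.\qquad∎$$

**Example 1 (Chebyshev rule).** Let $\vartheta_0=\pi/(3N)$, and choose

$$a_{k-1,k}=\frac12\Big(\cos\vartheta_0-\cos\frac{(2k-1)\pi}{2N}\Big),\qquad a_{kk}=1-a_{k-1,k}.$$

For $x=(\cos\vartheta_0-\cos\vartheta)/4$ we have $\Pi(x)=2\cos N\vartheta$, since both sides have the same zeros and equal one at $x=0$. The equation $\cos N\vartheta=1/2$ has $N$ distinct solutions in $(0,\pi)$, the first two being $\vartheta_0$ and $5\vartheta_0$. Thus $A$ has distinct eigenvalues in $[0,1]$, and Lemma 1 applies with some finite $\chi$.

Moreover, $\Sigma=-\Pi'(0)=4\sqrt3N/\sin\vartheta_0$. Both $p_{\min}$ and $\gamma$ are therefore of order $N^{-2}$, and the factor $N^{-2}$ in (16) is sharp.

## VI. Concluding Remarks

When the weights may be designed, strong connectivity suffices for exact diffusion to converge exactly in a number of iterations polynomial in $N$. Two-way links are not needed, but on the directed ring a nonuniform Perron vector is. The best exponent in Theorem 1 is finite and, by Theorem 3, at least two. Our constants are far too large for practical use. Determining that exponent, and computing suitable weights in a distributed manner, remain open.

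## Appendix: Proof of Lemma 1

Write $\mu=\mu_o$ and $\|v\|_p^2=\sum_kp_k\|v_k\|^2$. Normalize $\|S\|=1$, so that $\|S^{-1}\|\le\chi$. Let $\hat v=S^{-1}P^{1/2}v$ and $r_j=(1-\lambda_j)/2\in[\gamma/2,1/2]$. Define

$$\bar e=\sum_kp_ke_k,\qquad b^2=\sum_{j\ge2}\Big(\|\hat e_j\|^2+\frac{\|\hat y_j\|^2}{r_j(1-r_j)}\Big),\qquad d=\sum_k\|e_k-\bar e\|^2.$$

Then $p_{\min}d\le\|e-\mathbf 1\otimes\bar e\|_p^2\le b^2$. A subscript $+$ denotes the next iteration.

Let $\bar w=w^o+\bar e$ and $\Gamma=\mathcal J^o(\bar w)-\mathcal J^o(w^o)$. Assumption 1 gives the standard inequalities

$$\Gamma\ge\frac{N\nu}2\|\bar e\|^2,\qquad\|g\|^2\le2\delta^2d+4\delta\Gamma,\qquad\sum_k\nabla J_k(w_k)^{\mathsf T}\bar e\ge\Gamma-\frac\delta2d.$$

Since $\bar e_+=\bar e-\mu\sum_kg_k$ and $\sum_kg_k=\sum_k\nabla J_k(w_k)$,

$$\|\bar e_+\|^2\le\|\bar e\|^2-2\mu\Gamma+\mu\delta d+\mu^2N\|g\|^2.\tag{19}$$

Consider the pair $\big(\hat e_j,\ \hat y_j/\sqrt{r_j(1-r_j)}\big)$. Recursion (3) first subtracts $(\widehat{\mathcal Mg})_j$ from its first component. It then multiplies the pair by

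$$\sqrt{1-r_j}\begin{bmatrix}\sqrt{1-r_j}&-\sqrt{r_j}\\ \sqrt{r_j}&\sqrt{1-r_j}\end{bmatrix},$$

which is a scaled rotation. Hence $b_+\le\sqrt{1-\gamma/2}\,(b+\chi\|\mathcal Mg\|_p)$. By Young's inequality,

$$b_+^2\le\Big(1-\frac\gamma4\Big)b^2+\frac{5\chi^2\mu^2}{\gamma p_{\min}}\|g\|^2.\tag{20}$$

Let $\mathcal V=\|\bar e\|^2+b^2$. Adding (19) and (20), and using $N\le1/p_{\min}$ and the bound on $\mu$, we get

$$\begin{aligned}\mathcal V_+&\le\mathcal V-\mu\Gamma-\frac\gamma4b^2+\frac32\mu\delta d\\&\le\mathcal V-\mu\Gamma-\frac\gamma8b^2\le\Big(1-\frac{\mu N\nu}2\Big)\mathcal V.\end{aligned}$$

By Jensen's inequality, $\bar A^{\mathsf T}$ does not increase $\|\cdot\|_p$. Thus

$$\|y_{-1}\|_p^2\le\frac{\mu^2}{p_{\min}}\sum_k\|\nabla J_k(w^o)\|^2.$$

Since $r_j(1-r_j)\ge\gamma/4$, this gives $\mathcal V_{-1}\le2\chi^2\mathcal E$. The lemma follows from $p_{\min}\|e\|^2\le\|e\|_p^2\le\mathcal V$. ∎

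## References

[1] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning — Part I: Algorithm development," arXiv:1702.05122.

[2] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning — Part II: Convergence analysis," arXiv:1702.05142.

[3] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, 2015.

[4] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, 2019.

[5] J. Zeng and W. Yin, "ExtraPush for convex smooth decentralized optimization over directed networks," arXiv:1511.02942.

[6] C. Xi and U. A. Khan, "DEXTRA: A fast algorithm for optimization over directed graphs," *IEEE Trans. Autom. Control*, 2017.

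[7] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, 2017.

[8] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push–pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, 2021.

[9] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, 2015.

[10] A. Sundararajan, B. Van Scoy, and L. Lessard, "Analysis and design of first-order distributed optimization algorithms over time-varying graphs," arXiv:1907.05448.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708.

[12] R. Agaev and P. Chebotarev, "Which digraphs with ring structure are essentially cyclic?" arXiv:0910.3113.

[13] T. Yu, S. Wang, M. Xue, Y. Song, and D. J. Hill, "On directed graphs with real Laplacian spectra," arXiv:2508.05150.

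[14] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, 1958.

[15] T. Johnson, N. Robertson, P. D. Seymour, and R. Thomas, "Directed tree-width," *J. Combin. Theory Ser. B*, 2001.

[16] G. F. Italiano, L. Laura, and F. Santaroni, "Finding strong bridges and strong articulation points in linear time," *Theoret. Comput. Sci.*, 2012.

[17] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," *Proc. FOCS*, 2018.

[18] W. Craig, "Pure point spectrum for discrete almost periodic Schrödinger operators," *Commun. Math. Phys.*, 1983.

[19] J. Pöschel, "Examples of discrete Schrödinger operators with pure point spectrum," *Commun. Math. Phys.*, 1983.

[20] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, 1993.

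[21] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, 1966.

[22] Z. Nehari, *Conformal Mapping*. McGraw-Hill, 1952.
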